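# Approximability of Bayes-Optimal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose task is one of $M$ given Markov decision processes has an ideal way to explore, the Bayes-optimal strategy, but computing it is PSPACE-hard. The usual efficient substitutes can be polynomially worse on the family at hand. We give a quasi-polynomial-time algorithm whose Bayesian regret over $K$ episodes of length $H$ is $O(\log H\log M\log(MK))\cdot(\mathrm{OPT}+\sqrt K)$ for every family and every prior, where OPT is the Bayes-optimal regret. No separation or reachability condition is needed. In polynomial time, the factor $\log H$ becomes an arbitrarily small power of $H$. The same guarantees hold for the minimax regret of the family. Under a standard complexity assumption, both kinds of loss are necessary: $\sqrt K$ cannot be replaced by $K^{1/2-\eta}$, and the factor cannot be brought down to $\log^{2-\eta}$ of the input size. For deterministic MDPs, our algorithm matches this exponent.

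## 1 INTRODUCTION

Experience should teach an agent how to explore. A tutor who knows the common kinds of student can ask one diagnostic question instead of trying every lesson, and a physician who knows the variants of a disease can order a test that has no therapeutic value. We study the setting in which such experience is complete. The agent is handed a finite family of Markov decision processes (MDPs) and a prior over them, and must then act for many episodes in an unidentified member of the family. This is Bayesian reinforcement learning (RL) with a finitely supported prior. It is also the test stage of meta-RL.

The best strategy for this problem is well defined, but computing it is PSPACE-hard [Steimle et al., 2021]. Theory has therefore concentrated on algorithms whose regret is small on the worst family. Such algorithms can do badly on the given one. Take $M$ arms, one of them better by about $\sqrt{M/K}$, and add an arm that pays nothing but names the good arm. The Bayes-optimal regret is at most 1. Posterior sampling and optimism never pull the extra arm, and have regret $\Omega(\sqrt{MK})$ (cf. Russo and Van Roy [2018]).

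For other intractable planning problems, one asks for an algorithm that comes within a small factor of the optimum on every instance. Guha and Munagala [2014] studied this question for regret in Bayesian bandits. To our knowledge it has remained open for general families of MDPs, where the agent must also find its way to the informative states under uncertain dynamics.

In this paper, we show that the Bayes-optimal regret can be matched in quasi-polynomial time, up to a polylogarithmic factor and an additive $\sqrt K$. Neither loss depends on the number of states or actions, and we prove that neither can be removed. Our starting point is the model-elimination method of Brunskill and Li [2013]: plan in a single MDP built from what the candidates agree on, and steer toward the state–actions where pairs of them disagree.

## 2 PRELIMINARIES

States are arranged in layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$ of size at most $S$, and there are $A$ actions. There are $M\ge2$ *candidates*. Candidate $j$ moves from one layer to the next with kernel $p_j(\cdot|s,a)$. The return of an episode is $Y=\sum_{t=1}^H r(s_t)$, where $r\ge0$ is known and $\sum_t\max_{s\in\mathcal S_t}r(s)\le1$. Random, candidate-dependent rewards with finite support are covered by recording the reward in the next state.

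A *policy* $\pi$ plays one episode, and may be randomized and history-dependent. In candidate $j$, it has trajectory law $P_j^\pi$ and expected return $V_j(\pi)$. Let $V_j^*=\max_\pi V_j(\pi)$.

A hidden candidate $J$ is drawn once from a prior $w$ and used for $K$ episodes. A *strategy* chooses the policy $\pi_k$ of episode $k$ from the earlier trajectories. Its regret in candidate $j$ and its Bayesian regret are

$$\mathrm{Reg}_j=\mathbb E_j\sum_{k=1}^K\big(V_j^*-V_j(\pi_k)\big),\qquad \mathrm{Reg}_w=\sum_jw_j\mathrm{Reg}_j .$$

We write $\mathrm{OPT}(w)$ for the least Bayesian regret of any strategy.

The squared Hellinger distance is $h(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$. It satisfies

$$\mathrm{TV}(p,p')\le\sqrt{2h(p,p')},\qquad h(p,p'')\le2h(p,p')+2h(p',p''). \tag{1}$$

The symbol $\lesssim$ hides absolute constants. We denote by $N$ the input length, with $K$ in unary. *Quasi-polynomial* means $\exp(\operatorname{polylog}N)$.

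## 3 NEAR-BAYES-OPTIMAL RL

The Finite-Model-RL algorithm of Brunskill and Li [2013] treats a state–action as known when all surviving candidates agree there. It plans a route to the other state–actions, and compares candidates in pairs on what it sees. Competing with the Bayes-optimal strategy requires three changes.

- Agreement is decided by a weighted majority.
- A route earns credit for each candidate only once, however often it exposes that candidate.
- This credit is priced against the return that the route gives up.

**Algorithm 1** Consensus-RL

> **Input:** candidates, prior $w$, number of episodes $K$, positive integers $\kappa,\ell$.
>
> Set $u\leftarrow w$. For $k=1,\dots,K$:
> 1. From $u$, compute the consensus MDP $q$ and the numbers $\mu,z_j$ (Section 3.1).
> 2. Over the polytope of Section 3.2, find $(x,y)$ minimizing
> $$\frac{\mu-\mathrm{val}(x)}{1/K+\sum_jz_j\,\mathrm{cov}_j(y)}.$$
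> 3. Play the policy $\pi_x$ for one episode.
> 4. Multiply each $u_j$ by $\prod_tp_j(s_{t+1}|s_t,a_t)$, and normalize.

### 3.1 THE CONSENSUS MDP

Fix the posterior $u$ and a state–action $(s,a)$. Let $d_{ij}(s,a)=h(p_i(\cdot|s,a),p_j(\cdot|s,a))$. Let $b_j$ be the least number such that the candidates $i$ with $d_{ij}(s,a)\le b_j$ have $u$-weight more than $1/2$. Choose $j^*$ minimizing $b_j$, and set

$$q(\cdot|s,a)=p_{j^*}(\cdot|s,a),\qquad d_j(s,a)=d_{j^*j}(s,a).$$

The choice is made separately at each state–action, so $q$ need not be a candidate. Write $Q^\pi$ and $V_q(\pi)$ for trajectory laws and values in $q$. The *coverage* of candidate $j$ by a policy is

$$c_j(\pi)=\mathbb E_{Q^\pi}\min\Big\{1,\sum_{t=0}^{H-1}d_j(s_t,a_t)\Big\}.$$

An unlikely candidate still matters if its optimal value is unusual. With $\varepsilon=K^{-1/2}$, we therefore put

$$\mu=\sum_ju_jV_j^*,\qquad \rho=\varepsilon+\sum_ju_j|V_j^*-\mu|,\qquad z_j=u_j\Big(1+\frac{|V_j^*-\mu|}{\rho}\Big),$$

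and $C(\pi)=\sum_jz_jc_j(\pi)$. Note that $z_j\ge u_j$ and $\sum_jz_j\le2$.

### 3.2 THE PLANNING PROGRAM

Coverage is not a sum over steps, so ordinary dynamic programming does not apply. We use policies that remember a few past states.

A *$(\kappa,\ell)$-system* gives each time $t\in\{0,\dots,H-1\}$ a window $W(t)=\{t,\dots,e(t)-1\}$, with $t<e(t)\le H$, such that:

- any two windows are nested or disjoint;
- every time lies in at most $\kappa$ windows;
- from any time, at most $\ell$ applications of $e$ lead to $H$.

The *memory* $\omega_t$ lists the states $s_{t'}$ with $t\in W(t')$. It contains $s_t$ and takes at most $S^\kappa$ values. Since $\omega_{t+1}$ is determined by $\omega_t$ and $s_{t+1}$, memories are the states of an MDP driven by $q$. By nesting, $\omega_t$ extends $\omega_{t_0}$ whenever $t\in W(t_0)$.

The polytope has variables $x_t(\omega,a)\ge0$ and $y_{j,t}(\omega,a)\ge0$. The former are occupancy probabilities:

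$$\sum_ax_0(s_0,a)=1,\qquad \sum_ax_{t+1}(\omega',a)=\sum_{\omega,a}x_t(\omega,a)\Pr\nolimits_q(\omega'|\omega,a). \tag{2}$$

The latter record credit for exposing candidate $j$. With $s$ the current state in $\omega$, we require

$$y_{j,t}(\omega,a)\le d_j(s,a)\,x_t(\omega,a). \tag{3}$$

For every $j$, every time $t_0$ and every memory $\bar\omega$ at that time, we also require

$$\sum_{t\in W(t_0)}\ \sum_{\omega\text{ extending }\bar\omega}\ \sum_ay_{j,t}(\omega,a)\le\sum_ax_{t_0}(\bar\omega,a). \tag{4}$$

Finally, define

$$\mathrm{val}(x)=\sum_{t,\omega,a,s'}x_t(\omega,a)\,q(s'|s,a)\,r(s'),\qquad \mathrm{cov}_j(y)=\sum_{t,\omega,a}y_{j,t}(\omega,a).$$

The policy $\pi_x$ chooses $a$ with probability proportional to $x_t(\omega_t,a)$. If all these numbers vanish, it takes a fixed action.

### 3.3 ADDITIONAL ALGORITHM DETAILS

A $(\kappa,\ell)$-system of length $\binom{\kappa+\ell}{\ell}-1$ is built recursively. It is empty if $\kappa=0$ or $\ell=0$. Otherwise, concatenate a $(\kappa,\ell-1)$-system, one time whose window runs to the very end, and a $(\kappa-1,\ell)$-system. The three properties follow by induction, and the length follows from Pascal's rule. Cutting all windows at $H$ preserves the properties.

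Step 2 is a linear-fractional program with a positive denominator, and so reduces to linear programming. To keep all numbers rational, the algorithm may replace $h(p,p')$ by $\frac14\sum(p-p')^2/(p+p')$. This quantity lies in $[h/2,h]$, so only the constants below change. The running time is $\operatorname{poly}(N,S^\kappa)$.

## 4 ANALYSIS

The analysis rests on two assumptions:

1. The environment is one of the given candidates, drawn from the given prior.
2. The parameters satisfy $\binom{\kappa+\ell}{\ell}>H$.

The first defines the problem, and the second ensures that a window system exists. We need no gap between candidates, no diameter bound and no lower bound on prior probabilities. Candidates of prior probability zero are discarded.

**Theorem 1** *Algorithm 1 runs in time $\operatorname{poly}(N,S^\kappa)$ and satisfies*

$$\mathrm{Reg}_w\lesssim\ell\,\ln M\,\ln(MK)\,\big(\mathrm{OPT}(w)+\sqrt K\big).$$

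*If all candidates have deterministic transitions, the factor $\ln M$ can be dropped.*

Three choices of parameters are of interest.

| $\kappa$ | $\ell$ | Running time |
|---|---|---|
| any constant | $\lceil\kappa H^{1/\kappa}\rceil$ | polynomial |
| $\lceil\log_2(H+1)\rceil$ | $\lceil\log_2(H+1)\rceil$ | $\operatorname{poly}(N)\,S^{O(\log H)}$ |
| $\lceil\ln^2H\rceil$, for large $H$ | $O(\ln H/\ln\ln H)$ | quasi-polynomial |

The proof uses four lemmas, together with Lemma 5 of the appendix, which relates Hellinger distance along a trajectory to coverage. The first lemma shows that coverage in the artificial MDP $q$ forces real disagreement between pairs of candidates.

**Lemma 1** *For every $u$, $\pi$ and $j$, we have $c_j(\pi)\lesssim\sum_iu_i\,h(P_i^\pi,P_j^\pi)$.*

Proof. Fix a state–action. The majorities defining $b_j$ and $b_{j^*}$ intersect, so (1) gives $d_j\le2b_j+2b_{j^*}\le4b_j$. By minimality of $b_j$, the candidates $i$ with $d_{ij}\ge b_j$ have weight at least $1/2$. Hence $\sum_iu_i\min\{4d_{ij},d_j\}\ge d_j/2$.

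Now fix a trajectory. Let $\Lambda_j$, $\Lambda_{ij}$ and $U_i$ be the sums along it of $d_j$, $d_{ij}$ and $\min\{4d_{ij},d_j\}$. Then $U_i\le\Lambda_j$ and $\sum_iu_iU_i\ge\Lambda_j/2$. If $\Lambda_j>0$, concavity gives

$$4\min\{1,\Lambda_{ij}\}\ge\min\{1,U_i\}\ge(U_i/\Lambda_j)\min\{1,\Lambda_j\}.$$

So $\min\{1,\Lambda_j\}\le8\sum_iu_i\min\{1,\Lambda_{ij}\}$ on every trajectory. Applying Lemma 5 three times,

$$c_j(\pi)\lesssim h(Q^\pi,P_j^\pi)\lesssim\mathbb E_{P_j^\pi}\min\{1,\Lambda_j\}\lesssim\sum_iu_i\,\mathbb E_{P_j^\pi}\min\{1,\Lambda_{ij}\}\lesssim\sum_iu_i\,h(P_i^\pi,P_j^\pi).\quad\square$$

The second lemma says that the polytope captures value exactly, and coverage up to a factor $2\ell+1$.

**Lemma 2**

1. *For every policy $\pi$, some feasible $(x,y)$ has $\mathrm{val}(x)=V_q(\pi)$ and $\mathrm{cov}_j(y)=c_j(\pi)$ for all $j$.*
2. *Every feasible $(x,y)$ has $V_q(\pi_x)=\mathrm{val}(x)$ and $c_j(\pi_x)\ge\mathrm{cov}_j(y)/(2\ell+1)$ for all $j$.*

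Proof. For the first part, run $\pi$ in $q$ and let $x_t$ be the law of $(\omega_t,a_t)$. This satisfies (2). Consider the increment at time $t$ of $\min\{1,\sum_{t'\le t}d_j(s_{t'},a_{t'})\}$. Let $y_{j,t}(\omega,a)$ be the expectation of this increment times the indicator of $(\omega_t,a_t)=(\omega,a)$. Each increment is at most $d_j(s_t,a_t)$, which gives (3). The increments sum to at most 1 on every trajectory, which gives (4). The two identities are immediate.

For the second part, run $\pi_x$ in $q$. By (2) and induction, $(\omega_t,a_t)$ has law $x_t$, so the value is $\mathrm{val}(x)$. Fix $j$, and let

$$\xi_t=\frac{y_{j,t}(\omega_t,a_t)}{x_t(\omega_t,a_t)},\qquad U=\sum_t\xi_t.$$

Then $\xi_t\le d_j(s_t,a_t)\le1$ and $\mathbb EU=\mathrm{cov}_j(y)$.

Given the history up to $s_{t_0}$, the law of the future depends only on $\omega_{t_0}$. Moreover, $\omega_t$ determines $\omega_{t_0}$ for $t\in W(t_0)$. The conditional expectation of $\sum_{t\in W(t_0)}\xi_t$ is therefore the left side of (4) divided by the right side, and is at most 1.

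The times after $t$ split into at most $\ell$ windows. Hence

$$\mathbb EU^2=\mathbb E\sum_t\xi_t\Big(\xi_t+2\sum_{t'>t}\xi_{t'}\Big)\le(2\ell+1)\,\mathbb EU.$$

Put $b=2\ell+1$. Since $b\ge2$, we have $\min\{1,U\}\ge2U/b-U^2/b^2$. Thus $c_j(\pi_x)\ge\mathbb E\min\{1,U\}\ge\mathbb EU/b$. □

The third lemma compresses an arbitrary adaptive strategy into a one-episode policy with a good ratio of loss to coverage.

**Lemma 3** *Suppose some strategy has regret $R_j$ in each candidate $j$. For any $u$, let $X=\sqrt K+\sum_ju_jR_j$. Then some policy $\pi$ satisfies*

$$\mu-V_q(\pi)\lesssim X\,\big(C(\pi)+1/K\big).$$

Proof. Run the strategy in $q$, extending it arbitrarily to histories on which it is undefined. Call $k\mu-(Y_1+\dots+Y_k)$ the *shortfall* after $k$ episodes. Let $\tau$ be the first $k$ at which the shortfall exceeds $7X$, or $K$ if there is none.

Let $\pi$ be the mixture of the policies used up to $\tau$. That is, a history that reaches some episode $k\le\tau$ contributes its policy $\pi_k$, with weight equal to its probability divided by $\mathbb E_q\tau$. The shortfall at $\tau$ is at most $7X+1\le8X$. By optional stopping,

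$$\mu-V_q(\pi)\le\frac{8X}{\mathbb E_q\tau},\qquad c_j(\pi)=\frac{I_j}{\mathbb E_q\tau},\qquad\text{where } I_j=\mathbb E_q\sum_{k\le\tau}c_j(\pi_k).$$

It suffices to prove that $\sum_jz_jI_j+\mathbb E_q\tau/K\ge\gamma/8$, with $\gamma=1/1536$. Suppose not.

Call $j$ *close* if $I_j\le\gamma$. The other candidates have total $z$-weight at most $1/8$, so

$$\sum_{j\text{ not close}}u_j\le\frac18,\qquad\sum_{j\text{ not close}}u_j|V_j^*-\mu|\le\frac\rho8. \tag{5}$$

For close $j$, apply Lemma 5 to the whole run stopped at $\tau$. Since $\min\{1,\cdot\}$ is subadditive, its laws in $q$ and in $j$ are within total variation $\sqrt{24I_j}\le1/8$.

Let $n$ be a median of $\tau$ in $q$. Our supposition also gives $\Pr_q(\tau=K)\le1/8$. So in a close candidate, each of the events $\{n\le\tau<K\}$ and $\{\tau\le n,\ \tau<K\}$ has probability at least $1/4$.

In candidate $j$, consider

$$D=\tau V_j^*-\sum_{k\le\tau}Y_k=\sum_{k\le\tau}\big(V_j^*-V_j(\pi_k)\big)+\sum_{k\le\tau}\big(V_j(\pi_k)-Y_k\big).$$

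The first sum is nonnegative with mean at most $R_j$. The second is a stopped martingale with second moment at most $K$. Hence $\mathbb E_j\max\{D,0\}\le R_j+\sqrt K$.

When $\tau<K$, we have $D\ge7X+\tau(V_j^*-\mu)$. Use the first event above if $V_j^*\ge\mu$, and the second otherwise. This gives, for every close $j$,

$$4(R_j+\sqrt K)\ge7X+n(V_j^*-\mu). \tag{6}$$

Multiply (6) by $u_j$ and sum over the close $j$ with $V_j^*\ge\mu$. Since $\sum_ju_j\max\{V_j^*-\mu,0\}=(\rho-\varepsilon)/2$, (5) yields $4X\ge n(3\rho/8-\varepsilon/2)$. As $n\varepsilon\le\sqrt K\le X$, it follows that $n\rho\le12X$.

Now sum instead over all close $j$. Using (5) and $\sum_ju_j(V_j^*-\mu)=0$,

$$4X\ge\frac{49X}8-\frac{n\rho}8\ge\frac{37X}8,$$

a contradiction. □

The last lemma shows that coverage can be earned only a few times, whichever candidate is true. Let $C_k$ be $C(\pi_k)$, computed from the posterior at the start of episode $k$.

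**Lemma 4** *For every candidate $m$, we have $\mathbb E_m\sum_kC_k\lesssim\ln M\,\ln(eK/w_m)$. For deterministic candidates, the factor $\ln M$ can be dropped.*

Proof. We suppress the episode index, and write $h_j=h(P_j^{\pi_k},P_m^{\pi_k})$. By Lemma 1 and (1),

$$C_k\lesssim\sum_{i,j}z_ju_i(h_i+h_j)\le3\sum_jz_jh_j. \tag{7}$$

Let $\theta=1-1/(2+\ln M)$. Then $\theta\ge1/2$ and $M^{1-\theta}\le e$, so every nonnegative $f\in\mathbb R^M$ satisfies

$$\Big(\sum_jf_j\Big)^\theta\le\sum_jf_j^\theta\le e\Big(\sum_jf_j\Big)^\theta. \tag{8}$$

For a compact set $\mathcal B\subseteq[\varepsilon,2]^M$, define the potential

$$\Phi=\ln\min_{\beta\in\mathcal B}\sum_j\big(\beta_ju_j/u_m\big)^\theta.$$

Initially $\Phi\le\ln(2e/w_m)$, by (8). The term $j=m$ shows that $\Phi\ge\ln\varepsilon$ always. Let $\beta$ be the current minimizer, and put $v_j=\beta_ju_j/\sum_i\beta_iu_i$.

An episode multiplies $u_j/u_m$ by a likelihood ratio $L_j$, with $\mathbb E_mL_j\le1$ and $\mathbb E_m\sqrt{L_j}=1-h_j$ given the past. The weighted AM–GM inequality gives $L^\theta\le(2\theta-1)L+2(1-\theta)\sqrt L$, and so

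$$\mathbb E_mL_j^\theta\le1-2(1-\theta)h_j.$$

Bound the new potential by keeping the same $\beta$, and apply Jensen's inequality. The expected decrease of $\Phi$ is at least

$$2(1-\theta)\sum_j\frac{v_j^\theta}{\sum_iv_i^\theta}\,h_j\ \ge\ \frac{2(1-\theta)}e\sum_jv_jh_j.$$

Summing over episodes,

$$\mathbb E_m\sum_k\sum_jv_jh_j\lesssim\ln M\,\ln(eK/w_m). \tag{9}$$

We use (9) twice. With $\mathcal B=\{(1,\dots,1)\}$, it holds for $v=u$. Next let $\mathcal B$ consist of the vectors $\beta_j=\varepsilon+|V_j^*-\nu|$ for $\nu\in[0,1]$. For the minimizing $\nu$, put $\rho'=\sum_ju_j\beta_j$. Comparing with $\nu=\mu$ and using (8) gives $\rho'\le e^2\rho$. Also $|\mu-\nu|\le\rho'$. Therefore

$$\frac{u_j|V_j^*-\mu|}\rho\le\frac{u_j(\beta_j+\rho')}\rho\le e^2(v_j+u_j).$$

So $z_j\lesssim u_j+v_j$, and (7) proves the first claim.

For deterministic candidates, $L_j\in\{0,1\}$, so $\mathbb E_mL_j=1-h_j$. Take $\theta=1$. The expected decrease of $\Phi$ is then at least $\sum_jv_jh_j$, and (9) holds without $\ln M$. □

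The main result now follows.

Proof. (of Theorem 1) Let $R_j\in[0,K]$ be the regrets of a Bayes-optimal strategy for $w$. Let $X_k$ be the quantity $X$ of Lemma 3 at the posterior of episode $k$. Since this is the true posterior, $X_k=\mathbb E[R_J+\sqrt K\mid\text{past}]$.

By Lemma 3 and the first part of Lemma 2, the minimum in step 2 is at most a constant times $X_k$. The second part of Lemma 2 then gives

$$\mu-V_q(\pi_k)\lesssim X_k(\ell C_k+1/K).$$

By Lemma 5 and (1), $|V_q(\pi_k)-V_j(\pi_k)|\le\sqrt{24c_j(\pi_k)}$. The conditional expected regret of episode $k$ therefore satisfies

$$\mu-\sum_ju_jV_j(\pi_k)\lesssim X_k(\ell C_k+1/K)+\sqrt{C_k}.$$

Since $C_k$ is determined by the past, $\mathbb E[X_kC_k]=\mathbb E[(R_J+\sqrt K)C_k]$. Also $2\sqrt{C_k}\le\sqrt K(C_k+1/K)\le X_k(C_k+1/K)$. Summing over episodes,

$$\mathrm{Reg}_w\lesssim\sum_mw_m\big(R_m+\sqrt K\big)\Big(1+\ell\,\mathbb E_m\sum_kC_k\Big).$$

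Apply Lemma 4. Candidates with $w_m\ge1/(MK)$ have $\ln(eK/w_m)\lesssim\ln(MK)$, and contribute the stated bound. For the others, $w_m\ln(eK/w_m)\lesssim\ln(MK)/(MK)$ and $R_m+\sqrt K\le2K$. Together they contribute $O(\ell\ln M\ln(MK))$. In the deterministic case, $\ln M$ is absent throughout. □

The guarantee extends to the prior-free criterion of Mutti and Tamar [2024]. Let $\mathrm{OPT}_{\max}$ be the least value of $\max_j\mathrm{Reg}_j$ over all strategies.

**Corollary 1** *A randomized strategy with running time $\operatorname{poly}(N,S^\kappa)$ has*

$$\max_j\mathrm{Reg}_j\lesssim\ell\,\ln M\,\ln(MK)\,\big(\mathrm{OPT}_{\max}+\sqrt K\big).$$

Proof. Before acting, run multiplicative weights [Freund and Schapire, 1997] over the candidates for $T=\lceil K\ln M\rceil$ rounds. In round $t$, simulate Algorithm 1 once in every candidate, with the current weights $w^t$ as its prior. Give candidate $j$ the gain $KV_j^*-\sum_kY_k\in[-K,K]$.

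The average gain of any candidate exceeds the average weighted gain by at most $O(K\sqrt{\ln M/T})=O(\sqrt K)$. The expected weighted gain in round $t$ is bounded by Theorem 1, and $\mathrm{OPT}(w^t)\le\mathrm{OPT}_{\max}$. It therefore suffices to deploy Algorithm 1 with prior $w^t$ for a uniformly random $t$. □

## 5 LOWER BOUNDS

We now show that both the factor and the additive term are needed.

**Theorem 2** *Fix $\eta\in(0,1/4)$ and $c>0$. Unless NP has randomized quasi-polynomial-time algorithms, no randomized quasi-polynomial-time strategy meets either of the following guarantees on all large instances:*

1. *$\mathrm{Reg}_w\le(\ln N)^{2-\eta}(\mathrm{OPT}(w)+\sqrt K)$, even for deterministic candidates;*
2. *$\mathrm{Reg}_w\le(\ln N)^c(\mathrm{OPT}(w)+K^{1/2-\eta})$, even for $H=1$.*

For deterministic candidates, Theorem 1 gives the factor $O(\ln^2N/\ln\ln N)$, so the exponent 2 is exact.

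We reduce from two problems. Under the assumption of the theorem, neither has a randomized quasi-polynomial-time algorithm with the stated ratio on inputs of size $n$.

- *Group Steiner tree.* Given a rooted tree with edge lengths and groups of vertices, find a shortest rooted subtree that meets every group. The excluded ratio is $(\ln n)^{2-\eta'}$, for any fixed $\eta'>0$ [Halperin and Krauthgamer, 2003].
- *Minimum monotone satisfying assignment, at depth three.* The formula is an AND of clauses, each clause is an OR of terms, and each term is an AND of variables. Satisfy it with the fewest true variables. This is NP-hard to approximate within $2^{(\log n)^{1-o(1)}}$, and hence within any polylogarithmic ratio [Dinur and Safra, 2004].

Proof. (of part 1) Take a group Steiner instance, and drop the groups that contain the root. Scaling, rounding and subdividing makes all edge lengths 1, at the cost of a constant factor and a polynomial increase in size. Let $n$ be the new size and $g\le n$ the number of groups. By trying all values, we may assume that the optimum $T$ is known.

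Make $b=n^2$ copies of the tree, and let $K=b^2$. In an episode, the agent either rests, with return $1/2$, or picks a copy and walks $2T$ steps from its root.

In the *null* candidate, which has prior $1/2$, every walk returns 0. There is also one candidate for each copy and group, with prior $1/(2bg)$. In this candidate, entering that group in that copy diverts the agent to a path with return 1. Everything else is as in the null candidate.

A tour of the optimal subtree takes $2T$ steps. The agent can tour every copy once, then repeat the successful tour if there was one, and rest otherwise. Thus $\mathrm{OPT}(w)\le b=\sqrt K$. A strategy with factor $\alpha$ therefore has Bayesian regret at most $2\alpha b$.

Simulate this strategy in the null candidate. Each walk costs $1/2$, so the expected number of walks is at most $8\alpha b$. If a copy–group pair is never touched, then the run with the same coins in its candidate is identical, and has regret at least $K/2$. The expected number of untouched pairs is thus at most $2\alpha b\cdot4bg/K=8\alpha g=o(b)$.

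With probability at least $1/2$, there are at most $32\alpha b$ walks and at most $b/2$ untouched pairs. Some copy then has all its groups touched by at most $64\alpha$ walks. Their union is a feasible subtree of length $O(\alpha T)$. Since $N=\operatorname{poly}(n)$, taking $\alpha=(\ln N)^{2-\eta}$ gives an excluded ratio. □

Proof. (of part 2) Take a formula of size $n$ with optimum $T\ge1$, regarding each term as belonging to one clause. Let $K$ be a fixed even power of $n$ with $K^\eta\ge n^{13}$, and set

$$b=\lceil K^{1/2-\eta}\rceil,\qquad b'=K/n^5,\qquad\gamma=\frac1{n^2\sqrt K},\qquad\delta=\frac b{nb'}\le\gamma.$$

There is a null candidate with prior $1/2$. The remaining prior is shared equally by one candidate for each variable and one for each clause. Each action produces a Bernoulli reward and an independent alarm bit.

| Action | Mean reward | Alarm probability (otherwise 0) |
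|---|---|---|
| probe variable $x$ | $0$ | $1/b$ in candidate $x$ |
| a term of clause $i$ | $\frac12-\gamma$ in the candidates of its variables, else $\frac12-\delta$ | $1/b'$ in candidate $i$ |
| exit | $\frac12-\gamma$ in clause candidates, else $\frac12$ | |
| alternative | $\frac12$ in clause candidates, else $\frac12-\gamma$ | |

Every candidate has optimal value $1/2$. Given an optimal assignment, act as follows.

1. Probe each true variable $\lceil b\ln K\rceil$ times. On an alarm, switch to *exit* for good.
2. Play one satisfied term of each clause $\lceil b'\ln K\rceil$ times. On an alarm, switch to *alternative* for good.
3. Play *exit* thereafter.

A tested candidate escapes detection with probability at most $1/K$. Hence $\mathrm{OPT}(w)\lesssim(Tb+\delta nb')\ln K\lesssim Tb\ln K$. The supposed strategy thus has Bayesian regret $R\le Tb\operatorname{polylog}n\le n^2b$.

Simulate it in the null candidate, and declare a variable true if it is probed at least $b/2$ times. The expected number of true variables is at most $8R/b\le T\operatorname{polylog}n$. The assignment satisfies the formula unless one of these events occurs:

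- $E_0$: *exit* is played fewer than $K/2$ times.
- $E_i$, for a clause $i$: *exit* is played at least $K/2$ times, and the terms of $i$ at most $b'/2$ times in total.
- $E_x$, for a variable $x$: it is probed fewer than $b/2$ times, and some term containing it is played at least $b'/(2n)$ times.

In the null candidate, every action other than *exit* costs at least $\delta$. So $\Pr_0(E_0)\le4R/(\delta K)\le4/n^2$.

Let $j$ be a clause or a variable. Its prior is at least $1/(4n)$, so $\mathrm{Reg}_j\le4nR$. On $E_j$, the actions played have total regret at least $\gamma b'/(2n)=\sqrt K/(2n^8)$ in candidate $j$. Therefore $\Pr_j(E_j)\le8n^{11}b/\sqrt K=O(n^{-2})$.

Let $\Pr'_j$ refer to candidate $j$ with alarms disabled. An alarm-free history in $E_j$ has at least half as much probability under $\Pr_j$ as under $\Pr'_j$, because its alarm probabilities sum to at most $1/2$. By Pinsker's inequality, $\Pr'_j$ and $\Pr_0$ are within total variation $O(\gamma\sqrt K)=O(n^{-2})$. Hence $\Pr_0(E_j)=O(n^{-2})$.

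By a union bound and Markov's inequality, with probability at least $1/2$ we obtain a satisfying assignment with $T\operatorname{polylog}n$ true variables. This is an excluded ratio. □

## 6 RELATED WORK

Our setting is the second phase of Brunskill and Li [2013], with the candidates known exactly. They bound the cost of identification through the number of models, a separation gap and a diameter. Chen et al. [2022] give regret bounds in the same parameters, and Mutti and Tamar [2024] improve the dependence on $M$ under several structural conditions. These analyses do not compare with the best strategy for an arbitrary given family. Corollary 1 does, without being told the structure, although its additive term means that it does not recover their logarithmic rates.

Bayes-optimal planning over a finite family is a partially observable problem, and is PSPACE-hard already for one episode [Steimle et al., 2021]. Chen et al. [2024] obtain additive approximations in quasi-polynomial time when the optimal policy separates the candidates. Kolter and Ng [2009] approximate Bayesian behavior for independent Dirichlet priors. Guarantees for posterior sampling and information-directed RL [Osband et al., 2013, Hao and Lattimore, 2022, Goo and Hong, 2026] bound regret through the size or entropy of the problem, and not through the optimal regret of the instance.

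The closest statistical work concerns the decision-estimation coefficient [Foster et al., 2021, 2023, Glasgow and Rakhlin, 2023]. Under regularity conditions, it characterizes minimax regret up to factors involving $\log M$. Its algorithms optimize over distributions on all policies, which takes exponential time if done directly in our setting. Lemma 3 borrows from that work the device of running a strategy in a reference model outside the family. Our ratio rule is a relative of information-directed sampling [Russo and Van Roy, 2018], and the fractional powers in Lemma 4 follow the analysis of tempered posteriors [Zhang, 2006].

Among approximation algorithms, Guha and Munagala [2014] treat special bandit problems. Gupta et al. [2017] and Navidi et al. [2020] identify a hidden scenario from noiseless observations while moving in a known metric, and plan along majority outcomes. The consensus MDP extends that idea to noisy, uncertain dynamics, using the metric median of Nemirovsky and Yudin (see Hsu and Sabato [2016]).

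Lemma 2 adapts to stochastic transitions techniques developed for covering paths and trees. These are quasi-polynomial recursion [Chekuri and Pál, 2005], second-moment rounding of lifted programs [Garg et al., 2000, Rothvoß, 2011], and the $\log\log$ saving of Grandoni et al. [2019]. The window system is the binomial checkpointing of Griewank [1992]. Prajapat et al. [2024] earlier derived hardness for RL with submodular rewards from the same line of covering problems.

## 7 CONCLUSIONS

For any finite family of episodic MDPs, both the Bayes-optimal and the minimax regret can be matched in quasi-polynomial time, up to a polylogarithmic factor and an additive $\sqrt K$. The exponent of the additive term is optimal. For deterministic candidates, so is the exponent of the factor.

Two questions remain. For stochastic candidates, our bounds place the exponent of the factor between 2 and 3 without determining it. We also do not know whether a polylogarithmic factor is possible in polynomial time, where we lose a small power of $H$.

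## A A HELLINGER INEQUALITY

Inequalities of the following kind are known from the theory of Hellinger processes [Jacod and Shiryaev, 2003]. We include a short proof.

**Lemma 5** *Let $P$ and $Q$ be the laws of an interaction of bounded length between the same agent and kernels $p$ and $q$, respectively. Let $\Lambda$ be the sum of $h(p(\cdot|s,a),q(\cdot|s,a))$ over the steps taken, and let $c=\mathbb E_Q\min\{1,\Lambda\}$. Then*

$$c/10\le h(P,Q)\le12c.$$

*By symmetry, the same holds with the expectation taken under $P$.*

Proof. Pad the interaction to $n$ steps, using steps at which the kernels agree. Let $d_t$ be the distance at step $t$. Let $Z_t$ be the square root of the likelihood ratio of $P$ to $Q$ after $t$ steps. Include the next action in the history, so that $d_{t+1}$ is known at time $t$.

Under $Q$, the conditional mean of $Z_t$ is $Z_{t-1}(1-d_t)$, and $Z_t^2$ is a supermartingale. Also $h(P,Q)=1-\mathbb EZ_n$. For any stopping time $\sigma\le n$, it follows that

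$$e_\sigma:=1-\mathbb EZ_\sigma=\mathbb E\sum_{t\le\sigma}Z_{t-1}d_t\le h(P,Q),\qquad\mathbb E(1-Z_\sigma)^2\le2e_\sigma.$$

For the lower bound, let $\sigma$ be the first time that $Z_t<1/2$, or $n$ if there is none. Then

$$\min\{1,\Lambda\}\le2\sum_{t\le\sigma}Z_{t-1}d_t+4(1-Z_\sigma)^2,$$

so $c\le10e_\sigma\le10h(P,Q)$.

For the upper bound, let $\sigma$ be the first $t<n$ with $Z_t>2$ or $d_1+\dots+d_{t+1}>1$, or $n$ if there is none. Then $e_\sigma\le2c$. When $\sigma<n$, we have $Z_\sigma\le2(1-Z_\sigma)^2+2\cdot\mathbf 1\{\Lambda>1\}$. Hence

$$h(P,Q)\le e_\sigma+\mathbb E\big[Z_\sigma\mathbf 1\{\sigma<n\}\big]\le5e_\sigma+2c\le12c.\quad\square$$
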